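# Spurious Modes of Steepest Descent for Likelihood Maximization in Exponential Families

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The steepest descent strategy of Cesa-Bianchi, Krogh, and Warmuth is analyzed on samples for which no maximum likelihood estimate exists. For smooth basis functions on a domain in $\mathbb R^n$ that can peak at the sample, we prove that after $t$ iterations the parameter vector is asymptotic to $\sqrt t$ times the solution of a log-determinant problem. We then give an exact criterion for the strategy to keep mass of order $t^{-1/2}$ where there are no data. If the resulting spurious peaks are nondegenerate, their height has order $t^{(n-2)/4}$, which is unbounded from dimension three on. Such peaks occur in trigonometric, polynomial, and Gaussian kernel families.**

*Index Terms*—**Exponential families, implicit bias, spurious modes, steepest descent.**

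## I. Introduction

Suppose that a sample $x_1,\dots,x_m$ is too small for the exponential family being fitted, so that the likelihood is unbounded, and that we run the strategy of Cesa-Bianchi, Krogh, and Warmuth [1] all the same. Where do the densities go? One expects them to pile up on the sample and to die out elsewhere. We confirm the first expectation and find the exact shape of the peaks. The second is false: the densities can tend to infinity far from every observation.

The convergence bounds in [1] assume that the maximum likelihood estimate (MLE) exists (see [2] for conditions), and the generalized MLE of [3] requires a bounded likelihood. The direction of diverging gradient iterates is known for classification losses, which are bounded below [4], [5]. It is also known for convex functions whose gradient stays away from zero [6]. Our objective is unbounded and its gradient tends to zero, so neither theory determines the direction.

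Closest to our problem, Yang and E [7] showed that with a universal kernel the likelihood gradient flow diverges, the empirical measure being its only possible weak limit. That result gives no rates or shapes, and a weak limit cannot detect the peaks studied here. Our criterion is analogous to the comparison of the minimal-norm certificate with the vanishing-derivatives precertificate in sparse deconvolution, due to Duval and Peyré [8].

Let $X\subset\mathbb R^n$ be compact and equal to the closure of its interior. Densities are taken with respect to Lebesgue measure, and $D(\cdot\|\cdot)$ is the relative entropy. Fix a continuous positive reference density $q^0$ and basis functions $\Phi=\{\phi_1,\dots,\phi_d\}$. We allow $d=\infty$, reading $\mathbb R^d$ as $\ell^2$, to include kernel families [9]. The map $\phi:X\to\mathbb R^d$ is assumed continuous on $X$ and $C^2$ in its interior. The sample points are distinct and interior.

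Put $\tilde\alpha=\frac1m\sum_i\phi(x_i)$, and for $\theta\in\mathbb R^d$ define

$$U_\theta(x)=\theta\cdot(\tilde\alpha-\phi(x)),\qquad L(\theta)=-\ln\int_Xe^{-U_\theta}q^0,\qquad q_\theta=q^0e^{L(\theta)-U_\theta}.$$

The densities $q_\theta$ form the exponential family, and the concave function $L$ is the average log-likelihood ratio of $q_\theta$ to $q^0$. Note that $\sum_iU_\theta(x_i)=0$. For every vector $h$ and bounded density $\rho$,

$$\nabla L(\theta)\cdot h=E_{q_\theta}[U_h],\tag{1}$$

$$L(\theta)+D(\rho\|q_\theta)=E_\rho[U_\theta]+D(\rho\|q^0).\tag{2}$$

## II. Description of the Strategy and of Its Limit

We assume $\|\phi(x)\|\le\frac12$, which is implied by the normalization in [1]. The strategy starts at $\theta^0=0$ and outputs $q^t=q_{\theta^t}$, where

$$\theta^{t+1}=\theta^t+\eta_tg^t,\qquad g^t=\nabla L(\theta^t)=\tilde\alpha-E_{q^t}[\phi],\qquad \eta_t=\frac{\tanh^{-1}G_t}{G_t},$$

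and $G_t=\|g^t\|$. We write $L_t=L(\theta^t)$.

Let $H_i(v)=\nabla^2U_v(x_i)$, and define

$$V=\{v:\ U_v(x_i)=0,\ \nabla U_v(x_i)=0\text{ for all }i\},\qquad K=\{v:\ U_v\ge0\text{ on }X\}.$$

Thus $v\in K$ when every sample point is a global maximum of $v\cdot\phi$, and $K\subset V$. Let $K_0$ consist of those $v\in K$ for which $U_v>0$ off the sample and every $H_i(v)$ is positive definite. Throughout, we assume:

**(A)** The set $K_0$ contains a vector $v_0$, and $\phi(x_1),\dots,\phi(x_m)$ are affinely independent.

By (1) with $h=v_0$, the gradient never vanishes, so there is no MLE. Also $G_t<1$, since $\phi$ is not constant.

The function $\prod_i|x-x_i|^2$ shows that (A) holds for the family of all polynomials of degree at most $N$, provided $N\ge2m$. Approximating this function while interpolating its values and gradients at the sample shows that (A) holds when the span of $\Phi$ is dense in $C^2$, as it is for the Gaussian kernel. For the one-dimensional polynomial and trigonometric families of [10], counting zeros shows that (A) holds exactly when $K\neq\{0\}$, that is, whenever the MLE fails to exist.

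The limit of the strategy is described by

$$S(v)=\frac1{2m}\sum_{i=1}^m\ln\det H_i(v),\qquad F(v)=S(v)-\frac{\|v\|^2}4,$$

where $S(v)=-\infty$ unless all $H_i(v)$ are positive definite. The function $F$ is strictly concave where finite, is weakly upper semicontinuous, and tends to $-\infty$ as $\|v\|\to\infty$. Hence there are unique maximizers

$$u=\arg\max_KF,\qquad \bar u=\arg\max_VF.$$

Since $S(cv)=S(v)+\frac n2\ln c$, we have $\|u\|^2=\|\bar u\|^2=n$. So $u$ gives the sharpest peaks available at this norm when the sample points must be global maxima. For $\bar u$ they need only be local maxima of equal height. In particular, $\bar u$ depends only on $\phi$ and its first two derivatives at the sample.

## III. Analysis

We first estimate the likelihood far from the origin. Set

$$c_0=-\ln m-\frac n2\ln2\pi-\frac1m\sum_i\ln q^0(x_i),\qquad \Lambda_R(v)=L(Rv)-\frac n2\ln R-c_0 .$$

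Fix positive definite matrices $\Sigma_1,\dots,\Sigma_m$. Let $\rho_R$ be the density of $x_I+\xi/\sqrt R$, where $I$ is uniform on $\{1,\dots,m\}$ and, given $I$, the vector $\xi$ is $\mathcal N(0,\Sigma_I)$ conditioned on $|\xi|\le R^{1/4}$. For large $R$ the components have disjoint supports inside $X$, so

$$D(\rho_R\|q^0)=\frac n2\ln R+c_0-\frac1{2m}\sum_i(\ln\det\Sigma_i+n)+o(1).$$

In the Taylor expansion of $E_{\rho_R}[U_{Rv}]$, the constant terms sum to zero and the linear terms vanish by symmetry. Thus (2) gives, uniformly in $v$ as $R\to\infty$,

$$\Lambda_R(v)+D(\rho_R\|q_{Rv})=\frac1{2m}\sum_i\bigl[\operatorname{tr}(H_i(v)\Sigma_i)-\ln\det\Sigma_i-n\bigr]+o(1)(1+\|v\|).\tag{3}$$

The infimum of the first term on the right over the $\Sigma_i$ is $S(v)$.

*Lemma 1:* (i) There is a constant $C$ such that $L(\theta)\le\frac n2\ln(1+\|\theta\|)+C$ for all $\theta$.

(ii) For every $b\in\mathbb R^d$,
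$$\limsup_{R\to\infty}\ \sup_v\bigl[\Lambda_R(v+b/R)-\|v\|^2/4\bigr]\le F(u).$$

(iii) For every $v\in K_0$ there is a $b$ such that $\Lambda_R(v+b/R)\to S(v)$.

*Proof:* By (3), $\Lambda_R(v)\le C'(1+\|v\|)$ for all $R\ge R_0$ and some $C',R_0$. Taking $R=\max(R_0,\|\theta\|)$ gives (i).

If (ii) fails, there are $R_k\to\infty$ and $v_k$ for which the bracket exceeds $F(u)+\epsilon$. The bound just obtained shows that $v_k$ is bounded, so we may assume that it converges weakly to some $v$.

If $U_v$ were negative at a point, equicontinuity would give $U_{v_k}\le-\delta<0$ on a fixed set of positive measure for large $k$. Then $L(R_kv_k+b)\le-\delta R_k+O(1)$, which is impossible. Hence $v\in K$. Since $H_i(v_k)\to H_i(v)$, (3) shows that $\limsup\Lambda_{R_k}(v_k+b/R_k)\le S(v)$. Also $\|v\|\le\liminf\|v_k\|$. Therefore $F(v)\ge F(u)+\epsilon$, a contradiction.

For (iii), Laplace's method gives

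$$R^{n/2}\int_Xe^{-RU_v-U_b}q^0\to(2\pi)^{n/2}\sum_ia_ie^{-U_b(x_i)},\qquad a_i=\frac{q^0(x_i)}{\sqrt{\det H_i(v)}}.$$

By affine independence, the $U_b(x_i)$ can be any numbers with sum zero. Choose them so that every term of the sum equals the geometric mean of the $a_i$, and take logarithms. □

*Lemma 2:* Let $\tau_t=\sum_{s<t}\eta_s$. Then $\tau_t/t\to1$, $G_t\to0$, and $\eta_t\to1$. For all large $t$,

$$G_{t+1}\le G_t,\qquad G_{t+1}^2\le L_{t+1}-L_t\le\eta_tG_t^2.\tag{4}$$

*Proof:* We begin with the estimate of [1, Theorem 1], whose proof needs no MLE. Put $a=\tanh^{-1}G_t$. The function $U_{g^t}/G_t$ has range in $[-1,1]$ and mean $G_t$ under $q^t$. By convexity of the exponential,

$$L_{t+1}-L_t\ge-\ln(\cosh a-G_t\sinh a)=\tfrac12\ln\frac1{1-G_t^2}\ge\tfrac12\eta_tG_t^2 .$$

The last step follows by comparing power series, as does $0\le\eta_t-1\le\eta_tG_t^2$. Hence $t\le\tau_t\le t+2L_t$. Since $\|\theta^t\|\le\tau_t$, Lemma 1(i) gives $\tau_t=t+O(\ln t)$ and $\sum_{s<t}G_s^2=O(\ln t)$. In particular, $\liminf G_t=0$.

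Now $g^{t+1}=(I-\eta_tA)g^t$, where $A$ is an average of covariance operators of $\phi$, so $0\preceq A\preceq I/4$. If $G_t\le\frac12$, then $0\preceq I-\eta_tA\preceq I$, and thus $G_{t+1}^2\le g^{t+1}\cdot g^t\le G_t^2$. It follows that $G_t$ eventually decreases to zero. Finally, concavity gives $\eta_t\,g^{t+1}\cdot g^t\le L_{t+1}-L_t\le\eta_tG_t^2$. □

*Theorem 1:* As $t\to\infty$,

$$\theta^t/\sqrt t\to u,\tag{5}$$

$$L_t=\frac n4\ln t+c_0+S(u)+o(1),\tag{6}$$

$$2\sqrt t\,g^t\to u,\tag{7}$$

$$\Bigl\|q^t-\frac1m\sum_i\mathcal N\bigl(x_i,\ t^{-1/2}H_i(u)^{-1}\bigr)\Bigr\|_{L_1}\to0.\tag{8}$$

*Proof:* We compare $\theta^t$ with a point moving along a nearly optimal ray; related comparisons are used in [5]. Fix $\epsilon>0$. Adding a small multiple of $v_0$ to $u$ gives $v\in K_0$ with $\|v-u\|\le\epsilon$ and $F(v)\ge F(u)-\epsilon$. Take $b$ from Lemma 1(iii), and put

$$R_t=\sqrt{\tau_t},\qquad w^t=R_tv+b,\qquad z^t=\theta^t-w^t.$$

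By concavity and Lemma 1(ii) and (iii), for large $t$,

$$g^t\cdot z^t\le L_t-L(w^t)\le\frac{\|v+z^t/R_t\|^2-\|v\|^2}4+2\epsilon=\frac{v\cdot z^t}{2R_t}+\frac{\|z^t\|^2}{4\tau_t}+2\epsilon.\tag{9}$$

Let $\delta_t=R_{t+1}-R_t$. Then $z^{t+1}-z^t=\eta_tg^t-\delta_tv\to0$, so (9) gives

$$\|z^{t+1}\|^2\le\Bigl(1+\frac{\eta_t}{2\tau_t}\Bigr)\|z^t\|^2+\Bigl(\frac{\eta_t}{R_t}-2\delta_t\Bigr)v\cdot z^t+4\epsilon\eta_t+o(1).$$

Here $\eta_t/R_t-2\delta_t=\delta_t^2/R_t=O(t^{-3/2})$, while $\|z^t\|=O(t)$. The last three terms are therefore eventually at most $5\epsilon\eta_t$ in total. Consequently, $Z_t=\|z^t\|^2-10\epsilon\tau_t$ satisfies

$$Z_{t+1}\le\Bigl(1+\frac{\eta_t}{2\tau_t}\Bigr)Z_t.$$

As $\eta_t/(2\tau_t)\le2/(3t)$ for large $t$, the positive part of $Z_t$ is $O(t^{2/3})$. Hence

$$\limsup\|z^t\|/\sqrt t\le\sqrt{10\epsilon}.\tag{10}$$

Thus $\limsup\|\theta^t/\sqrt t-u\|\le\epsilon+\sqrt{10\epsilon}$, which proves (5).

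Next let $\omega_t=\sqrt t\,G_t$ and $s=\lfloor t/2\rfloor$. By (4), concavity, and (5), for large $t$,

$$\omega_t^2/2\le L_t-L_s\le G_s\|\theta^t-\theta^s\|\le C\omega_s .$$

By induction, $\omega_t$ is bounded. The first inequality in (9), together with (10), now gives

$$\liminf\Bigl(L_t-\frac n4\ln t-c_0\Bigr)\ge S(v)-\sqrt{10\epsilon}\,\sup_t\omega_t.$$

Letting $\epsilon\to0$ proves the lower bound in (6). The upper bound follows from (5) and Lemma 1(ii) with $b=0$.

For (7), fix $c>1$ and let $s=\lfloor t/c\rfloor$ and $s'=\lfloor ct\rfloor$. For large $t$,

$$(t-s)G_t^2\le L_t-L_s,\qquad L_{s'}-L_t\le g^t\cdot(\theta^{s'}-\theta^t).$$

Both likelihood differences tend to $\frac n4\ln c$. Using (5) and the boundedness of $\omega_t$, and then letting $c\downarrow1$, we obtain

$$\limsup tG_t^2\le\frac n4,\qquad\liminf\sqrt t\,g^t\cdot u\ge\frac n2.$$

Since $\|u\|^2=n$, it follows that $\limsup\|2\sqrt t\,g^t-u\|^2\le n-2n+n=0$.

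Finally, apply (3) with $R=\sqrt t$, $v=\theta^t/R$, and $\Sigma_i=H_i(u)^{-1}$. By (5) and (6), both $\Lambda_R(v)$ and the right side tend to $S(u)$. Hence $D(\rho_R\|q^t)\to0$. The truncation in $\rho_R$ is negligible in $L_1$, so Pinsker's inequality gives (8). □

By (4) and (7), the gain per iteration is asymptotic to $n/(4t)$, whatever the basis, the sample size, or the reference density.

We now turn to the mass that (8) does not detect. Choose disjoint closed balls $B_i$ centered at the $x_i$, interior to $X$, on which $\nabla^2U_u$ is positive definite. Let $X'$ be $X$ with their interiors removed, and let

$$Y=\{y\in X':U_u(y)=0\}.$$

These are all the zeros of $U_u$ off the sample. Call $Y$ *regular* if it is a finite set of interior points of $X$ at which $\nabla^2U_u$ is positive definite. By (5) and (6), on each compact subset of $X'\setminus Y$ we eventually have $q^t\le e^{-c\sqrt t}$ for some $c>0$.

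*Theorem 2:* Let $\mu_t$ be the measure on $X'$ with density $\sqrt t\,q^t$. These measures have bounded mass. Each weak limit point $\mu$ is carried by $Y$ and satisfies

$$\int U_h\,d\mu=-\nabla F(u)\cdot h\qquad\text{for all }h\in V.\tag{11}$$

Moreover:

(a) If $\bar u\in K$, then $\int_{X'}q^t=o(t^{-1/2})$.

(b) If $\bar u\notin K$, then $Y\ne\emptyset$ and $\int_{X'}q^t=\Theta(t^{-1/2})$.

(c) If $\bar u\notin K$ and $Y$ is regular, then $\max_{X'}q^t=\Theta(t^{(n-2)/4})$. If in addition only one measure $\mu$ on $Y$ satisfies (11), then for each $y\in Y$ and each sufficiently small closed ball $B$ centered at $y$,

$$t^{-(n-2)/4}\max_Bq^t\to\mu(\{y\})\,(2\pi)^{-n/2}\sqrt{\det\nabla^2U_u(y)}.\tag{12}$$

*Proof:* Put $R=\sqrt t$ and fix $h\in V$. By (1) and (7),

$$R\int_XU_hq^t\to\tfrac12\,u\cdot h.\tag{13}$$

We compute the contribution of $B_i$. For $x_i+\xi/\sqrt R\in B_i$, write

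$$f_t(\xi)=R^{-n/2}q^t(x_i+\xi/\sqrt R)=q^0(x_i+\xi/\sqrt R)\,e^{\ell_t(\xi)-Q_t(\xi)}.$$

Here $\ell_t$ is affine, and $Q_t$ is the remainder in the first-order Taylor expansion of $U_{\theta^t}$ at $x_i$. By (5), $Q_t(\xi)\to\frac12\xi^TH_i(u)\xi$ locally uniformly, and $Q_t(\xi)\ge c|\xi|^2$ for large $t$ and some $c>0$.

By (8), $f_t$ converges in $L_1$ to $\frac1m\mathcal N(0,H_i(u)^{-1})$. Hence $\ell_t$ converges in measure on the unit ball to a constant. Being affine, it converges coefficientwise. So $f_t$ converges pointwise and is eventually bounded by $Ce^{|\xi|-c|\xi|^2}$.

Since $h\in V$, the function $RU_h(x_i+\xi/\sqrt R)$ is bounded in absolute value by $C|\xi|^2$ and tends to $\frac12\xi^TH_i(h)\xi$. Dominated convergence yields

$$R\int_{B_i}U_hq^t\to\frac1{2m}\operatorname{tr}\bigl(H_i(u)^{-1}H_i(h)\bigr).$$

These limits sum to $\nabla S(u)\cdot h$. Subtracting them from (13) gives $\int U_h\,d\mu_t\to-\nabla F(u)\cdot h$.

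Take $h=v_0$. Since $U_{v_0}$ has a positive minimum on $X'$, the masses are bounded, and (11) follows. For $h=u$ the right side of (11) vanishes, so $\mu$ is carried by $Y$.

If $\bar u\in K$, then $u=\bar u$ and the right side of (11) vanishes on $V$. The choice $h=v_0$ gives $\mu=0$, proving (a). If $\bar u\notin K$, then $u$ does not maximize the concave function $F$ on $V$, so the right side is nonzero for some $h$. No limit point is then zero, which proves (b).

For (c), take $B\subset X'$ so small that $\nabla^2U_u$ is positive definite on $B$. By (5), $U_{\theta^t}/R\to U_u$ in $C^2(B)$. For large $t$ these functions are uniformly strongly convex on $B$, with minimizers $y^t\to y$. Rescaling about $y^t$ as above gives

$$\int_Bq^t\sim q^t(y^t)\,\frac{(2\pi/R)^{n/2}}{\sqrt{\det\nabla^2U_u(y)}}.$$

Since $q^0$ is continuous and positive, $\max_Bq^t\sim q^t(y^t)$. On the part of $X'$ outside these finitely many balls, $q^t$ is exponentially small in $R$. Thus (b) gives the order $R^{n/2-1}=t^{(n-2)/4}$. When $\mu$ is unique, $\mu_t(B)\to\mu(\{y\})$, and (12) follows. □

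Equation (11) identifies the spurious mass as the Lagrange multiplier of the constraint $U_v\ge0$. Sharpening the peaks at the sample raises the log-density elsewhere, and the strategy keeps just enough mass there to balance that rise.

We now exhibit case (c) in three families. When $Y$ is a single point, (11) with $h=v_0$ determines $\mu$.

*Corollary 1:* Let $X=[0,2\pi]$, let $\Phi$ consist of $\cos kx$ and $\sin kx$ for $k=1,2,3$, each divided by $\sqrt{24}$, and let the sample be $\{\pi/4,7\pi/4\}$. Then $\bar u\notin K$, and $Y=\{\pi\}$ is regular.

*Proof:* Put $c=1/\sqrt2$. By uniqueness, $u$ and $\bar u$ are invariant under $x\mapsto2\pi-x$. The invariant elements of $V$ are given by

$$U_v=A(\cos x-c)^2+B(\cos x-c)^3.$$

For these, $S(v)=\frac12\ln A$. The coefficients of $\cos x,\cos2x,\cos3x$ are $A(-2c,\frac12,0)+B(\frac94,-\frac{3c}2,\frac14)$. Hence $\|v\|^2$ is proportional to $9A^2-42cAB+25B^2$, which for fixed $A>0$ is least at $B=21cA/25$.

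Membership in $K$ means $-A/(1-c)\le B\le A/(1+c)$. Since $21c(1+c)>25$, we have $\bar u\notin K$, and $u$ has $B=A/(1+c)$. Thus $U_u=B(\cos x-c)^2(1+\cos x)$. □

The next example, proved in the Appendix, has an unbounded peak at the sample mean, at distance one from every observation.

*Corollary 2:* Let $X=[-2,2]^n$, let $q^0$ be uniform, and let $\phi(x)\cdot\phi(y)=\frac14e^{-|x-y|^2/2}$. Let the sample consist of the $2n$ signed coordinate vectors $\pm\mathbf e_i$. For every sufficiently large $n$, we have $\bar u\notin K$, the set $Y=\{0\}$ is regular, and

$$q^t(0)\sim c_n\,t^{(n-2)/4}\qquad\text{for some }c_n>0.$$

In every dimension, a change of basis can place spurious peaks anywhere without changing the family.

*Corollary 3:* Fix any sample and further distinct interior points $y_1,\dots,y_r$, with $r\ge1$. For $N\ge2(m+r)$, the family of polynomials of degree at most $N$ has a basis for which $\bar u\notin K$, the set $Y=\{y_1,\dots,y_r\}$ is regular, and (12) holds with a positive limit at every $y_j$.

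*Proof:* Let $\mathcal U$ be the space of polynomials of degree at most $N$ whose values at the sample sum to zero. Given an inner product on $\mathcal U$, take $-\phi_1,\dots,-\phi_d$ to be an orthonormal basis. Then $v\mapsto U_v$ is an isometry, which we use as an identification.

Let $U^*=\prod_i|x-x_i|^2\prod_j|x-y_j|^2$, and define

$$\ell(h)=2\nabla S(U^*)\cdot h+2\sum_jh(y_j).$$

The directional derivative here does not depend on the inner product. Since $\ell(U^*)=n>0$, we can choose the inner product so that $\langle U^*,\cdot\rangle=\ell$. Then $-\nabla F(U^*)\cdot h=\sum_jh(y_j)$, which is nonnegative on $K$ and zero at $U^*$. By concavity, $u=U^*$.

Dropping one factor $|x-y_j|^2$ from $U^*$ gives an element of $V$ that is nonzero at $y_j$ and zero at the other $y_k$. Hence $u\ne\bar u$, and (11) forces $\mu=\sum_j\delta_{y_j}$. Finally, multiply $\Phi$ by a small constant to normalize it. This preserves $u$, $\bar u$, and $Y$, and only rescales $\mu$. □

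None of these examples depends on the exact position of the sample. Each satisfies the hypotheses of the next corollary, so case (c) has positive probability under any positive sampling density.

*Corollary 4:* Suppose the vectors $\phi(x_i)-\phi(x_1)$ for $i\ge2$, together with all $\partial_k\phi(x_i)$, are linearly independent. If $\bar u\notin K$ and $Y$ is regular, then the same holds for all nearby samples.

*Proof:* The orthogonal projection onto $V$ varies continuously with the sample. For a nearby sample, the projection of a fixed $v\in K_0$ gives a function that has positive definite Hessian near the $x_i$ and is positive elsewhere. It therefore lies in the new $K_0$. Hence (A) persists, and the lower limit of the perturbed maxima of $F$ on $K$ is at least $F(u)$.

Every weak limit of the perturbed maximizers lies in $K$, so it equals $u$ by upper semicontinuity. All norms equal $\sqrt n$, so the convergence is strong. The same argument applies to $\bar u$. Thus the perturbed $U_{\bar u}$ still takes a negative value. The perturbed $U_u$ has positive definite Hessian near each original zero and is positive elsewhere, so the new $Y$ is regular. □

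## IV. Conclusions

Under assumption (A), we have determined the asymptotics of the parameters, the likelihood, and the densities produced by the strategy. The peaks at the sample have width of order $t^{-1/4}$, and their shapes solve a log-determinant problem. Mass of order $t^{-1/2}$ remains away from the sample exactly when the local version of that problem has a globally infeasible solution. In the regular case, the highest spurious peak vanishes for $n=1$, stays of constant order for $n=2$, and diverges for $n\ge3$. It remains open how the probability of this event behaves for random samples as $n$ grows.

## Appendix

*Proof of Corollary 2.* Write $s=(s_1,\dots,s_n)$ for a point of $X$. The densities $q^t$ depend on $\phi$ only through the kernel, so we may take $\phi_\beta(s)=\frac12e^{-|s|^2/2}s^\beta/\sqrt{\beta!}$ for $\beta\in\mathbb N^n$. Then

$$v\cdot\phi=e^{-|s|^2/2}f(s),\qquad f=\sum f_\beta s^\beta,\qquad \tfrac14\|v\|^2=\|f\|^2=\sum\beta!\,f_\beta^2 .$$

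In a fixed number of variables, convergence in this norm implies locally uniform convergence of entire functions, by Cauchy–Schwarz.

*A problem in one variable.* On even series $a(y)$ with $a(0)=0$, define

$$\gamma(a)=a'(1)-a(1),\qquad N(a)=2a'(1)-a''(1),$$

$$T(a)=a'(1)-a''(0),\qquad M(a)=a(1)-\sigma a'(1),$$

where $\sigma=1-e^{-1/2}$. The functionals $T$ and $M$ are represented by

$$r_T=y\sinh y-y^2,\qquad r_M=\cosh y-1-\sigma y\sinh y.$$

Direct evaluation gives $M(r_T)=-0.1074\ldots$ and $M(r_M)=0.0391\ldots$. Put

$$\lambda=-M(r_T)/M(r_M)=2.74\ldots,\qquad a^*=r_T+\lambda r_M.$$

Then $M(a^*)=0$, $T(a^*)=\|a^*\|^2$, $\gamma(a^*)=0.61\ldots$, and $\lambda\sigma=1.08\ldots$.

Let $W_a(y)=\gamma(a)(e^{y^2/2}-1)-a(y)$. Whenever $M(a)=0$, we have $W_a(1)=W_a'(1)=0$ and $W_a''(1)=N(a)$. For even $k\ge6$, the coefficient of $y^k/k!$ in $W_{a^*}$ is

$$\gamma(a^*)(k-1)!!-\lambda+k(\lambda\sigma-1)\ge15\gamma(a^*)-\lambda>0.$$

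So $W_{a^*}(y)/y^2$, as a function of $y^2\ge0$, has positive second derivative and a double zero at $1$. Hence $N(a^*)>0$, and the entire function $W_{a^*}(y)/[y^2(y^2-1)^2]$ is positive on $\mathbb R$. By continuity, there is $c>0$ such that

$$W_a(y)\ge c\,y^2(y^2-1)^2\qquad(|y|\le2)\tag{14}$$

for all $a$ near $a^*$ with $M(a)=0$.

*A relaxation.* Let $u_+$ maximize $F$ on the cone $\{v\in V:U_v(0)\ge0\}$, which contains $K$. By uniqueness, its series $f$ is symmetric and even in each variable. Its monomials involving three or more variables would increase the norm without affecting $S$ or the constraints, so they are absent. Thus

$$f=\gamma+\sum_ia(s_i)+\sum_{i<j}b(s_i,s_j),$$

where $a(0)=0$ and $b$ vanishes on the axes.

For such $f$, membership in $V$ means $\gamma=\gamma(a)$, and then $U_v(0)=M(a)$. The Hessian of $U_v$ at $\mathbf e_1$ is $e^{-1/2}$ times a diagonal matrix with one entry $N(a)$ and $n-1$ entries $T(a)-\partial_2^2b(1,0)$. Optimizing $F$ over the scale shows that $(a,b)$ maximizes

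$$J_n=\frac1n\ln N(a)+\frac{n-1}n\ln\bigl(T(a)-\partial_2^2b(1,0)\bigr)-\frac12\ln\Bigl(\|a\|^2+\frac{\gamma(a)^2}n+\frac{n-1}2\|b\|^2\Bigr)$$

subject to $M(a)\ge0$.

Rescale $f$ so that the argument of the last logarithm is $\|a^*\|^2$, and let $n\to\infty$. Then $\|a\|\le\|a^*\|$ and $\|b\|\to0$. Comparison with $(a^*,0)$ gives $\liminf T(a)\ge\|a^*\|^2$. Since $M(a)\ge0$ implies $T(a)\le\langle a^*,a\rangle$, we obtain $a\to a^*$.

The derivative of $J_n$ at $(a,b)$ in the direction $(r_M,0)$ therefore tends to $M(r_T)/\|a^*\|^2\ne0$. For large $n$, it follows that $u_+\ne\bar u$ and that the constraint is active: $M(a)=0$.

*Feasibility.* The function $U=\gamma-e^{-|s|^2/2}f$ is now a positive multiple of $U_{u_+}$. Expanding a product gives

$$e^{|s|^2/2}-1\ge\sum_i(e^{s_i^2/2}-1)+\frac14\sum_{i<j}s_i^2s_j^2.$$

By Cauchy–Schwarz, $|b(y,y')|\le C\|b\|\,y^2y'^2$ on $[-2,2]^2$, with $C$ independent of $n$. Together with (14), this yields, for large $n$ and all $s\in X$,

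$$e^{|s|^2/2}U(s)\ge c\sum_is_i^2(s_i^2-1)^2+\frac\gamma8\sum_{i<j}s_i^2s_j^2 .$$

Hence $u_+\in K$, so $u=u_+\ne\bar u$ and $\bar u\notin K$. The only zero off the sample is the origin, and it is nondegenerate.

Since $q^0$ is uniform, every $U_{\theta^t}$ is even. The minimizer $y^t$ in the proof of Theorem 2 is therefore $0$, and (12) gives the asymptotics of $q^t(0)$. □
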